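\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\hat{\mathcal{T}}_n^{\delta,d}}
\newcommand{\hS}{\hat{\mathcal{S}}_n^{\delta,d}}
\newcommand{\suf}{\operatorname{suf}}

\begin{document}

\title{Short Proofs for Stochastically Perturbed Chains\\ of Variable Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stationary chain on a finite alphabet which is non-null and has summable continuity rate. Each symbol is replaced, independently with probability $\varepsilon$, by the symbol of an independent process. For two kinds of contaminating process, Garcia and Moreira (2013) gave two theorems. First, the transition probabilities move by $O(\varepsilon)$, uniformly in the past. Second, for small $\varepsilon$ and a suitable depth and threshold, the algorithm Context recovers the truncated context tree with exponentially small error probability. We give short, self-contained proofs, valid for every independent contaminating process. The first theorem is obtained with a smaller constant. The second is obtained in corrected form: examples show that its printed exponent is false for some chains, and that the output of the estimator must in general be completed to a full tree.
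\end{abstract}

\section{Introduction}

The aim of this paper is to give a short proof that the context tree of a chain of variable memory can be read, up to any fixed level, from a slightly noisy sample. The chains considered are stationary and non-null, and have summable continuity rate.

In a chain of variable memory, the law of the next symbol is determined by a suffix of the past, its \emph{context}. These models and the algorithm Context are due to Rissanen (1983); see also B\"uhlmann and Wyner (1999). Collet, Galves and Leonardi (2008) raised the problem of noisy samples and treated binary chains whose symbols are flipped at random. Garcia and Moreira (2013), cited below as [GM], treated two more regimes, in which a contaminated symbol is replaced either by zero or by the symbol of a second chain.

Both papers proceed in two steps. The transition probabilities of the noisy and the original chain are first compared by a telescoping sum, whose terms condition on a past that is partly noisy and partly clean. Collet and Galves (2016) use the same sum for dependent noise, which we do not consider. The empirical transition probabilities are then controlled by a mixing estimate of Galves and Leonardi (2008) and a moment inequality of Dedecker and Doukhan (2003). In [GM] the two regimes are handled separately, with fourteen lemmas in all.

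Our proof has three lemmas, covers both regimes at once, and quotes none of these results. The main idea is to condition on \emph{the most recent contamination}. If there is none in the observed window, the prediction is exactly right. If it took place $j$ steps ago, the error is at most the continuity rate $\beta_{j-1}$, and this case has conditional probability $O(\varepsilon)$. Summing over $j$ gives the first theorem. The argument never looks at the contaminating symbols, so for the second theorem we may freeze them. One exponential moment bound then controls overestimation and underestimation together.

Several ingredients are known. The one-site bound (\ref{onesite}) and its use in Lemma \ref{posterior} are adapted from Collet, Galves and Leonardi (2008, Lemmas 3.2 and 3.3 of the arXiv version). The coupling in Lemma \ref{mgf} is classical; see Bressaud, Fern\'andez and Galves (1999). Chazottes, Gallo and Takahashi (2020) use it to prove Gaussian concentration for such chains. The summation by parts in that lemma is the device behind the inequalities of Rio (2000) and of Dedecker and Doukhan (2003).

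The recovery theorems of [GM] cannot be proved exactly as printed, and our statement differs in two ways. First, we complete the estimated tree and choose the depth by an explicit condition that can always be met. Our bound also holds for the estimator and depth of [GM], except for chains on which their consistency claim fails. Second, our exponent contains the product $\prod_k(1+\beta_k)$ where theirs has a factor linear in $\sum_k\beta_k$. We show that no polynomial factor is valid in general.

Section \ref{defs} contains the definitions, Section \ref{results} the results and Section \ref{proofs} their complete proofs. Section \ref{comp} compares the statements with those of [GM] and gives the counterexamples.

\section{Definitions}\label{defs}

Let $\A=\{0,\dots,N-1\}$ with $N\ge2$. We write $x_i^j=x_i\dots x_j$, and $l(w)$ for the length of a string $w$. A \emph{past} is a sequence $x=x_{-\infty}^{-1}$. The notation $u\prec v$ means that $u$ is a proper, possibly empty, suffix of $v$. Deleting the oldest symbol of $v$ gives $\suf(v)$.

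Throughout, ${\bf X}=(X_t)_{t\in\mathbb Z}$ is a stationary process on $\A$ with transition kernel $p(a|x)=\PP(X_0=a\mid X_{-\infty}^{-1}=x)$. It is always assumed to have the two properties below.

\begin{definition}
The chain is \emph{non-null} if $\alpha:=\inf_{a,x}p(a|x)>0$. It has \emph{summable continuity rate} if $\beta:=\sum_{k\ge0}\beta_k<\infty$, where
\[
\beta_k:=\sup\Big\{\Big|1-\frac{p(a|x)}{p(a|y)}\Big| : a\in\A,\ x_{-k}^{-1}=y_{-k}^{-1}\Big\}.
\]
\end{definition}

Put $B:=\prod_{k\ge0}(1+\beta_k)\le e^\beta$. If the pasts $x$ and $y$ share their last $k$ symbols, then
\begin{equation}\label{cont}
p(a|x)\le(1+\beta_k)\,p(a|y)\qquad\text{and}\qquad|p(a|x)-p(a|y)|\le\beta_k .
\end{equation}
For a finite string $w$ let $p(a|w):=\PP(X_0=a\mid X_{-l(w)}^{-1}=w)$. This is an average of $p(a|x)$ over the pasts ending in $w$.

\begin{definition}
A finite string $u$ is \emph{internal} if $p(\cdot|x)$ is not the same for all pasts $x$ ending in $u$. The \emph{context tree} $\T$ is the set of leaves, finite or infinite, of the complete tree whose internal nodes are these strings, the children of $u$ being $bu$, $b\in\A$. Its elements are the \emph{contexts}.
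\end{definition}

For any set $\mathcal S$ of strings, the truncation $\mathcal S|_K$ is obtained by cutting each string longer than $K$ down to its last $K$ symbols. The truncation of a complete tree is determined by its internal nodes of length less than $K$.

For a nonempty finite string $v$ let $\Delta(v):=\max_a|p(a|v)-p(a|\suf(v))|$, so that $\Delta(v)\le\beta_{l(v)-1}$. Then
\begin{equation}\label{internal}
u\text{ is internal}\iff\Delta(v)>0\text{ for some }v\succ u .
\end{equation}
Indeed, the right side fails exactly when $p(\cdot|v)=p(\cdot|u)$ for all finite $v\succ u$. Since $\beta_k\to0$, this is equivalent to $p(\cdot|x)=p(\cdot|u)$ for all pasts $x$ ending in $u$. As in [GM], set
\[
\mathcal C_d:=\{v\in\T|_d: v\ne\emptyset,\ \Delta(v)>0\},\qquad D_d:=\min_{v\in\mathcal C_d}\Delta(v)>0,
\]
with $D_d:=1$ if $\mathcal C_d$ is empty.

\begin{definition}
A depth $d\ge1$ is \emph{admissible for $K$} if for every internal $u$ with $l(u)<K$ there is $v\succ u$ with $l(v)\le d$ and $\Delta(v)\ge D_d$.
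\end{definition}

\paragraph{Algorithm Context}
Let $N_n(w)$ be the number of occurrences of $w$ in a sample $Z_1,\dots,Z_n$, and put
\[
\hat p_n(a|w):=\frac{N_n(wa)+1}{\sum_bN_n(wb)+N},\qquad
\Delta_n(v):=\max_a|\hat p_n(a|v)-\hat p_n(a|\suf(v))| .
\]
Given $\delta>0$ and $d<n$, say that $v$ \emph{passes} if $1\le l(v)\le d$ and $\Delta_n(v)>\delta$.

\begin{definition}
Let $\hS$ be the set of nonempty strings $w$ such that $b\suf(w)$ passes for some $b\in\A$ and no $v\succ w$ passes. Let $\hT$ be the set of leaves of the complete tree whose internal nodes are the proper suffixes of the elements of $\hS$.
\end{definition}

The set $\hS$ is the estimator of Galves and Leonardi (2008), in the form used in [GM]. Passing to $\hT$ only adds the leaves needed to make the tree complete. We have
\begin{equation}\label{hatinternal}
u\text{ is an internal node of }\hT\iff\text{some }v\succ u\text{ passes}.
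\end{equation}
For if $u\prec w\in\hS$, then $u\prec b\suf(w)$ for every $b$. Conversely, a longest passing $v\succ u$ belongs to $\hS$.

\section{Contamination Regimes and Results}\label{results}

Let $\boldsymbol\xi=(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\ with $\PP(\xi_t=0)=\varepsilon\in(0,1)$ and $\PP(\xi_t=1)=1-\varepsilon$. Let ${\bf Y}$ be any process on $\A$, not necessarily stationary. Assume that ${\bf X}$, ${\bf Y}$ and $\boldsymbol\xi$ are independent. We observe
\begin{equation}\label{model}
Z_t:=\begin{cases}X_t,&\text{if }\xi_t=1,\\ Y_t,&\text{if }\xi_t=0.\end{cases}
\end{equation}
\emph{Zero inflated contamination} is the case $N=2$, ${\bf Y}\equiv0$. \emph{Process contamination} is the case where ${\bf Y}$ is a stationary non-null chain with summable continuity rate. The results are stated in terms of
\[
\eta:=\varepsilon\Big(1+\frac{\beta B}{\alpha}\Big).
\]

\begin{theorem}\label{perturb}
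Let ${\bf X}$ be non-null with summable continuity rate, and let ${\bf Z}$ be given by (\ref{model}). For all $\varepsilon\in(0,1)$, $t\in\mathbb Z$, $k\ge0$, $w\in\A^k$ and $a\in\A$,
\[
\big|\PP(Z_t=a\mid Z_{t-k}^{t-1}=w)-p(a|w)\big|\le\eta .
\]
\end{theorem}

\begin{theorem}\label{recover}
Under the same assumptions, let $K\ge1$. There is a depth admissible for $K$. For any such depth $d$, any $\varepsilon$ with $4\eta<D_d$, any $\delta\in(2\eta,D_d-2\eta)$ and any $n>d$,
\[
\PP\big(\hT|_K\ne\T|_K\big)\le5N^{d+1}e^{-c(n-d)},
\]
where
\[
c=\frac{[\min(\delta,D_d-\delta)-2\eta]^2\,\alpha^{2d}(1-\varepsilon)^{2d}}{32(d+1)B}.
\]
\end{theorem}

\begin{corollary}\label{as}
With $d$, $\varepsilon$ and $\delta$ as in Theorem \ref{recover}, almost surely $\hT|_K=\T|_K$ for all large $n$.
\end{corollary}

\paragraph{Robustness}
No constant above depends on ${\bf Y}$. The same depth and threshold therefore work against every independent contaminating process.

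\section{Proofs}\label{proofs}

The assumptions are preserved by a shift of time and by conditioning on ${\bf Y}$. Also, by considering only uncontaminated windows,
\begin{equation}\label{lower}
\PP(Z_{t-k}^{t-1}=w)\ge\alpha^k(1-\varepsilon)^k\qquad(w\in\A^k).
\end{equation}

\subsection{Proof of Theorem \ref{perturb}}

Take $t=0$, write $w=w_{-k}^{-1}$, and let $E:=\{Z_{-k}^{-1}=w\}$.

\begin{lemma}\label{posterior}
For $1\le j\le k$ we have $\displaystyle\PP(\xi_{-j}=0\mid E)\le\frac{\varepsilon B}{(1-\varepsilon)\alpha}$.
\end{lemma}

\begin{proof}
Let $p(v|x)$ be the probability that the past $x$ is followed by the string $v$. Applying (\ref{cont}) to each symbol of $v$ gives $p(v|x)\le B\,p(v|y)$ for any two pasts. Hence
\begin{equation}\label{onesite}
\PP\big(X_{-j}=b\mid X_{-\infty}^{-j-1}=x,\ X_{-j+1}^{-1}=v\big)
=\frac{p(b|x)\,p(v|xb)}{\sum_{b'}p(b'|x)\,p(v|xb')}\ge\frac\alpha B .
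\end{equation}
Let $E_j$ be the event $E$ with the constraint at time $-j$ removed. It depends only on the variables $(X_s,Y_s,\xi_s)$ with $s<0$, $s\ne-j$. By independence and (\ref{onesite}),
\begin{align*}
\PP(E,\ \xi_{-j}=0)&\le\PP(E_j,\ \xi_{-j}=0)=\varepsilon\,\PP(E_j),\\
\PP(E)&\ge\PP(E_j,\ \xi_{-j}=1,\ X_{-j}=w_{-j})\ge(1-\varepsilon)\frac\alpha B\,\PP(E_j).
\end{align*}
Divide the first line by the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{perturb}]
Let $J$ be the least $j\in\{1,\dots,k\}$ with $\xi_{-j}=0$, and $J=\infty$ if there is none. On $\{J=\infty\}$ the event $E$ coincides with $\{X_{-k}^{-1}=w\}$, so
\[
\PP(X_0=a\mid E,\ J=\infty)=p(a|w).
\]
On $E\cap\{J=j\}$ the past of ${\bf X}$ ends in the last $j-1$ symbols of $w$. Since $({\bf Y},\boldsymbol\xi)$ is independent of ${\bf X}$, the probability $\PP(X_0=a\mid E,\ J=j)$, when defined, is an average of $p(a|x)$ over pasts with this ending. So is $p(a|w)$, and by (\ref{cont}) the two differ by at most $\beta_{j-1}$. Lemma \ref{posterior} now gives
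\[
|\PP(X_0=a\mid E)-p(a|w)|\le\sum_{j=1}^k\beta_{j-1}\,\PP(\xi_{-j}=0\mid E)\le\frac{\varepsilon\beta B}{(1-\varepsilon)\alpha}.
\]
Finally,
\[
\PP(Z_0=a\mid E)=(1-\varepsilon)\,\PP(X_0=a\mid E)+\varepsilon\,\PP(Z_0=a\mid E,\ \xi_0=0),
\]
and this is within $\varepsilon\beta B/\alpha+\varepsilon=\eta$ of $p(a|w)$.
\end{proof}

\subsection{Proof of Theorem \ref{recover}}

\begin{lemma}\label{mgf}
Let ${\bf Y}$ be deterministic, and let $f:\A^{d+1}\to\mathbb R$ take its values in an interval of length $1$. Put $U_t:=f(Z_{t-d}^t)-\EE f(Z_{t-d}^t)$ and $S_m:=U_1+\dots+U_m$. For $0\le\lambda\le1$,
\[
\EE e^{\lambda S_m}\le\exp\{2(d+1)B\lambda^2m\}.
\]
\end{lemma}

\begin{proof}
For $i\le m$ let $H_i:=\EE(S_m-S_i\mid X_{-\infty}^i,\xi_{-\infty}^i)$. We first show that
\begin{equation}\label{H}
|H_i|\le R:=(d+1)B-1 .
\end{equation}
Continue two arbitrary histories beyond time $i$, using the same coins $\xi_t$ and coupling the next symbols of ${\bf X}$ maximally at each step. After $k$ consecutive agreements, (\ref{cont}) shows that the next symbols agree with probability at least $1/(1+\beta_k)$. So at the start, and after each disagreement, the conditional probability of agreeing forever is at least $1/B$. The expected number of disagreements after time $i$ is thus at most $\sum_{j\ge1}(1-1/B)^j=B-1$.

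Among the windows $[t-d,t]$ with $t>i$, only $d$ reach back to time $i$, and each disagreement lies in $d+1$ of them. Hence any two values of $H_i$ differ by at most $d+(d+1)(B-1)=R$. As $\EE H_i=0$, this proves (\ref{H}).

Let $W_i:=e^{\lambda S_i}$, with $W_0=1$. For $|u|\le1$ we have $e^u\le1+u+u^2$ and $|e^u-1|\le2|u|$. Since $|U_i|\le1$,
\[
W_i-W_{i-1}\le(\lambda U_i+\lambda^2)W_{i-1},\qquad|W_i-W_{i-1}|\le2\lambda W_{i-1}.
\]
Summation by parts gives
\[
\sum_{i=1}^mU_iW_{i-1}=S_m+\sum_{i=1}^m(W_i-W_{i-1})(S_m-S_i).
\]
The expectation of the right side is $\sum_i\EE[(W_i-W_{i-1})H_i]\le2\lambda R\sum_i\EE W_{i-1}$. Therefore
\[
\EE W_m\le1+(1+2R)\lambda^2\sum_{i=0}^{m-1}\EE W_i .
\]
By induction, $\EE W_m\le(1+(1+2R)\lambda^2)^m$. Since $1+2R\le2(d+1)B$, the lemma follows.
\end{proof}

\begin{lemma}\label{empirical}
Let $n>d\ge1$ and $\eta<r\le1$, and put $s:=(r-\eta)\alpha^d(1-\varepsilon)^d$. Outside an event of probability at most
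\[
5N^{d+1}\exp\Big\{-\frac{(n-d)s^2}{8(d+1)B}\Big\},
\]
we have $|\hat p_n(a|w)-p(a|w)|<r$ for all $a\in\A$ and all $w$ with $l(w)\le d$, and hence $|\Delta_n(v)-\Delta(v)|<2r$ whenever $1\le l(v)\le d$.
\end{lemma}

\begin{proof}
By conditioning, we may assume that ${\bf Y}$ is deterministic. Fix $a$, a string $w$ of length $k\le d$ and a sign $\sigma=\pm1$. Put $\theta:=p(a|w)+\sigma r$ and
\[
F:=\{\sigma(\hat p_n(a|w)-\theta)\ge0\}.
\]
This event is empty unless $0<\theta<1$. In that case the variables
\[
V_t:=\sigma\,\mathbf 1\{Z_{t-k}^{t-1}=w\}\,\big(\mathbf 1\{Z_t=a\}-\theta\big)
\]
take values in an interval of length $1$, and $\EE V_t\le-s$ by Theorem \ref{perturb} and (\ref{lower}). Clearing the denominator of $\hat p_n$ shows that on $F$
\[
\sum_{t=k+1}^nV_t\ge-\sigma(1-\theta N)\ge-N .
\]
Markov's inequality and Lemma \ref{mgf}, with $\lambda:=s/(4(d+1)B)$, give
\[
\PP(F)\le e^{\lambda N}e^{-(n-k)(\lambda s-2(d+1)B\lambda^2)}
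\le e^{1/8}\exp\Big\{-\frac{(n-d)s^2}{8(d+1)B}\Big\}.
\]
Here $\lambda N\le1/8$ because $s\le\alpha\le1/N$. There are at most $4N^{d+1}$ triples $(a,w,\sigma)$, and $4e^{1/8}<5$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{recover}]
Apply Lemma \ref{empirical} with $2r=\min(\delta,D_d-\delta)$. Outside an event of the stated probability, every $v$ with $1\le l(v)\le d$ satisfies
\begin{equation}\label{tests}
\Delta(v)=0\ \Rightarrow\ v\text{ does not pass},\qquad\Delta(v)\ge D_d\ \Rightarrow\ v\text{ passes}.
\end{equation}
Let $l(u)<K$. If $u$ is internal, some $v\succ u$ passes, because $d$ is admissible. If $u$ is not internal, no $v\succ u$ passes, by (\ref{internal}). By (\ref{hatinternal}), the two trees have the same internal nodes of length less than $K$, so $\hT|_K=\T|_K$.

It remains to find an admissible depth. Let $\mathcal V:=\{v:\Delta(v)>0\}$. By (\ref{internal}), all proper suffixes of a string $v\in\mathcal V$ are internal, so $v\in\mathcal C_{l(v)}$.

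If $\mathcal V$ is infinite, then $D_d\le\beta_{d-1}$ for infinitely many $d$. Since $\beta_{d-1}\to0$ and only finitely many $u$ are involved, (\ref{internal}) shows that every large such $d$ is admissible.

If $\mathcal V$ is finite, take any $d\ge1$ that bounds the lengths in $\mathcal V$. For an internal $u$, a longest $v\in\mathcal V$ with $v\succ u$ is a context by (\ref{internal}). Thus $v\in\mathcal C_d$ and $\Delta(v)\ge D_d$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{as}]
The bound of Theorem \ref{recover} is summable in $n$, so the Borel--Cantelli lemma applies.
\end{proof}

\section{Comparisons}\label{comp}

\paragraph{Noise level and threshold}
The constants of [GM] involve $\beta^*=\prod_k(1-\beta_k)>0$, which we read as requiring every factor to be positive. Our results do not need this. When it holds, $B\le1/\beta^*$. The bounds of [GM, Theorems 3.1 and 3.4] are
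\[
\varepsilon\Big[1+\frac{4\beta}{\min(1,(1+\varepsilon)\alpha\beta^*)}\Big]
\qquad\text{and}\qquad
\varepsilon\Big[2+\frac{4(N-1)\beta}{\min(1,\alpha\beta^*,\alpha_Y)}\Big].
\]
Both are at least $\eta$, so Theorem \ref{perturb} contains both theorems.

The recovery results [GM, Theorems 3.2 and 3.5] assert a bound $c_2e^{-c_3(n-d)}$ for $\varepsilon<D_d/(2c_1)$, $\delta\in(c_1\varepsilon,D_d-c_1\varepsilon)$ and $n>n_0$. In both regimes $c_1\ge2+8\beta B/\alpha$, so $c_1\varepsilon\ge2\eta$. Our ranges of $\varepsilon$, $\delta$ and $n$ therefore contain theirs. Also $5N^{d+1}\le c_2$.

Section \ref{proofs} uses only that $Z_t$ is a function of $(X_t,Y_t,\xi_t)$ equal to $X_t$ when $\xi_t=1$. So our results also hold for the flip noise of Collet, Galves and Leonardi (2008).

\paragraph{Estimator and depth}
In [GM] the estimator is $\hS$, and $d$ is given by a formula. The next proposition applies to any depth, and in particular to theirs. Call $v$ a \emph{witness} for $w$ if $1\le l(v)\le d$ and either $\suf(v)=\suf(w)$ or $v\succ w$.

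\begin{proposition}
Suppose that ${\bf X}$ is not i.i.d., and fix $K,d\ge1$.
\begin{enumerate}
\item If every $w\in\T|_K$ has a witness $v$ with $\Delta(v)\ge D_d$, then $d$ is admissible for $K$, and Theorem \ref{recover} and Corollary \ref{as} hold at this depth with $\hS$ in place of $\hT$.
\item Otherwise there is $\delta\in(0,D_d)$ such that $\PP(\hS|_K\ne\T|_K)\to1$ as $n\to\infty$, for all small $\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) An internal $u$ with $l(u)<K$ is a proper suffix of some $w\in\T|_K$, hence of each witness for $w$. So $d$ is admissible. When (\ref{tests}) holds, $\hS|_K\subseteq\hT|_K=\T|_K$. Conversely, let $w\in\T|_K$, so that one of its witnesses passes. If no $v\succ w$ passes, then $w\in\hS$. Otherwise $w$ is a proper suffix of an element of $\hS$, and $w$ is internal, so $l(w)=K$. In both cases $w\in\hS|_K$.

(2) Take $w\in\T|_K$ violating the condition, and $\delta\in(0,D_d)$ greater than $\Delta(v)$ for all its witnesses $v$. For small $\varepsilon$, Lemma \ref{empirical} shows that no witness passes, with probability tending to $1$. In that event $w\notin\hS|_K$.
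\end{proof}

The first case holds, for instance, if $d=K$ and $\Delta>0$ on $\T|_K$. The second case can occur at every depth. Take $\T=\{1,00,10\}$ with $p(1|1)=1/2$, $p(1|00)=2/5$ and $p(1|10)=3/5$. The stationary law of two consecutive symbols is uniform, so $\Delta$ vanishes on every witness for the context $1$. This is why we complete the tree.

\paragraph{The exponent}
For zero inflated contamination, [GM] give
\[
c_3=\frac{[\min(\delta,D_d-\delta)-2\bar k]^2\,\alpha^{2d}(1-\varepsilon)^{3d+1}}{256e(d+1)(1+\beta/\alpha)},
\]
where $\eta\le\bar k\le c_1\varepsilon/2+3/[(n-d)\alpha^d(1-\varepsilon)^d]$. If the bracket is negative, their bound exceeds $1$. If not, $c\ge c_3$ as soon as $B\le8e(1+\beta/\alpha)$, which holds whenever $\beta\le5$.

The same condition suffices for process contamination, with the constants read as in [GM, Lemmas 4.12 and 4.13]. There the denominator is at least twice as large and the power of $1-\varepsilon$ is absent, so we only need $(1-\varepsilon)^{2d}\ge1/2$. For their depth, $\mathcal C_d$ contains a string of length $d$. Hence $dD_d\le d\beta_{d-1}\le\beta$, and $\varepsilon<D_d/(2c_1)$ gives $d\varepsilon\le1/16$, which is enough.

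For large $\beta$ the printed exponents can fail. The factor $1+\beta/\alpha$ comes from the mixing estimate quoted in [GM, Lemma 4.4].

\begin{proposition}
There are binary Markov chains of finite order, with $\alpha=2/5$ and all $\beta_k\le1/2$, for which the bounds of {\rm[GM, Theorems 3.2 and 3.5]} fail with the printed $c_3$. Moreover, the factor $B$ in the denominator of $c$ cannot be replaced by a polynomial in $\beta$ and $1/\alpha$.
\end{proposition}

\begin{proof}
Let $L$ be odd, and let $X_t$ equal the majority of $X_{t-L}^{t-1}$ with probability $3/5$. Then $\beta_k=1/2$ for $k<L$, and $\beta=L/2$. Take ${\bf Y}\equiv0$ in the first regime and ${\bf Y}$ i.i.d.\ uniform in the second.

Put $s_t:=2X_t-1$ and $M_t:=\operatorname{sign}(s_{t-L}+\dots+s_{t-1})$. Going from $M_0$ to $M_1$ replaces $s_{-L}$ by $s_0$, so $s_0M_1\ge s_0M_0$. Hence
\[
\EE[s_0s_1]=\tfrac15\EE[s_0M_1]\ge\tfrac15\EE[s_0M_0]=\tfrac1{25}.
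\]
By symmetry, $\Delta(0)=\Delta(1)=\frac12\EE[s_0s_1]\ge1/50$. For $K=1$ the depth of [GM] is thus $d=1$, which is admissible, and $D_1\ge1/50$. Take $\delta=1/100$ and $n=\lfloor e^{L/100}\rfloor$. Choose $\varepsilon$ so that $n\varepsilon\to0$ and $c_1\varepsilon\to0$ as $L\to\infty$.

Let $\zeta_t:=\mathbf 1\{s_t=M_t\}$. The variables $\zeta_1,\zeta_2,\dots$ are i.i.d.\ with mean $3/5$, and independent of $X_{-\infty}^0$. Condition on $X_{1-L}^0=1^L$, an event of probability at least $(2/5)^L$. Then $Z_1^n=\zeta_1^n$ unless a contamination occurs or some $L$ consecutive symbols of $1^L\zeta_1^n$ have a majority of zeros. By Hoeffding's inequality, these exceptions have probability at most $n\varepsilon+ne^{-L/50}\to0$. For the i.i.d.\ sample $\zeta_1^n$, no string passes, with probability tending to $1$. So for large $L$ both estimators fail with probability at least $\frac12(2/5)^L$.

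On the other hand, $c_2$ and $n_0$ stay bounded, and each exponent in question is at least a fixed negative power of $L$. Since $n$ grows exponentially in $L$, the resulting bounds are eventually smaller than $\frac12(2/5)^L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFG} X. Bressaud, R. Fern\'andez and A. Galves (1999). Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electron. J. Probab.} 4, paper 3.

\bibitem{BW} P. B\"uhlmann and A. J. Wyner (1999). Variable length Markov chains. \emph{Ann. Statist.} 27, 480--513.

\bibitem{CGT} J.-R. Chazottes, S. Gallo and D. Y. Takahashi (2020). Optimal Gaussian concentration bounds for stochastic chains of unbounded memory. arXiv:2001.06633.

\bibitem{CG} P. Collet and A. Galves (2016). Blurred stochastic chains. arXiv:1611.00409.

\bibitem{CGL} P. Collet, A. Galves and F. Leonardi (2008). Random perturbations of stochastic processes with unbounded variable length memory. \emph{Electron. J. Probab.} 13, 1345--1361. arXiv:0707.2796.

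\bibitem{DD} J. Dedecker and P. Doukhan (2003). A new covariance inequality and applications. \emph{Stochastic Process. Appl.} 106, 63--80.

\bibitem{GL} A. Galves and F. Leonardi (2008). Exponential inequalities for empirical unbounded context trees. arXiv:0710.5900.

\bibitem[GM]{GM} N. L. Garcia and L. Moreira (2013). Stochastically perturbed chains of variable memory. arXiv:1305.5747.

\bibitem{Rio} E. Rio (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.

\bibitem{Ris} J. Rissanen (1983). A universal data compression system. \emph{IEEE Trans. Inform. Theory} 29, 656--664.

\end{thebibliography}

\end{document}
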